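# Essential Matrix Estimation under Unknown Isotropic Noise That Varies from Point to Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the essential matrix from $n$ independent correspondences that are noisy in both images. The noise is isotropic in each image and has uniformly exponential tails. Otherwise its law is unknown, need not be small, and may depend arbitrarily on the scene point. In this setting the algebraic, Sampson and reprojection costs can all be inconsistent. We show that the epipolar residual nevertheless has mean zero given the distances of the two noisy points from the epipoles. For motions in general position this identity yields all unbiased estimating equations. It leads to a Gauss-Newton method on the essential manifold that reads the data once. The method is $\sqrt n$-consistent for every such noise field, every non-critical scene whose first image puts no mass on lines or circles, and an open dense set of feature densities on that scene. If in addition the motion is in general position, and the noise densities are locally bounded below and have bounded Fisher information, then one further step attains the semiparametric efficiency bound.

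## 1. Introduction

Since Longuet-Higgins (1981), the relative pose of two calibrated cameras has been computed by fitting an essential matrix to point correspondences. Helmke et al. (2007) compress the data into one $9\times 9$ matrix and minimize the algebraic error by Gauss-Newton iterations on the essential manifold. They also use adaptively weighted versions of this cost. Later work certifies global minima (Briales et al., 2018; Zhao, 2019). Whether the minimum approaches the true motion as correspondences are added is a separate question.

The positive answers known to us make one of two assumptions. The first is that the noise has the same size at all points. Kukush et al. (2002) correct the $9\times9$ matrix for a common covariance known up to scale, and González-Sanz et al. (2025) treat general algebraic constraints with known Gaussian noise. The second is that one image is exact. This is the setting of Zhang and Tomasi (2002), who exploit isotropy for instantaneous motion, and of Zeng et al. (2024), who attain the Cramér-Rao bound for Gaussian noise. In practice both images are noisy, and the accuracy of a feature depends on its scale, contrast and depth.

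In this paper both assumptions are removed. The noise law is an unknown function of the scene point, and each point is seen only once, so there is no variance to estimate and subtract. We use a symmetry instead. Reflection in an epipolar line preserves both isotropic noise and the distance to the epipole. The two epipolar distances are therefore exact instrumental variables, although they are computed from the noisy points. We prove that they generically determine the motion, and that for motions in general position no other unbiased equations exist.

Several ingredients are classical. Estimating functions for models with many nuisance parameters were studied by Amari and Kawanabe (1997), and in vision by Okatani and Deguchi (2003). Lewbel (1997) builds instruments from the data in linear models with measurement error. Our final step is a regularized method of moments (Chamberlain, 1987; Carrasco and Florens, 2000). The link between circular means and reflections appears in Courant and Hilbert (1962) and Agranovsky and Quinto (1996).

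Section 2 states the model. Section 3 characterizes the unbiased equations and proves identifiability. Section 4 gives the algorithm, its convergence and its efficiency, and Section 5 treats small noise. Conclusions are in Section 6. The Appendix shows why the usual costs and the $9\times9$ matrix do not suffice.

## 2. Problem Formulation

Let the camera frames be related by $m_1=Rm_2+t$, with $R\in SO_3$ and $|t|=1$. The true essential matrix $E_*=[t]_\times R$ lies on the compact five-dimensional manifold

$$\mathcal E=\{UE_0V^\top \mid U,V\in SO_3\},\qquad E_0=\operatorname{diag}(1,1,0).$$

The epipoles of $E=UE_0V^\top$ are $u=Ue_3$ and $v=Ve_3$, defined up to a common sign. We use the parameterization of Helmke et al. (2007),

$$\mu_{(U,V)}(\xi)=Ue^{\Omega_1(\xi)}E_0e^{-\Omega_2(\xi)}V^\top,\qquad \xi\in\mathbb R^5,$$

$$\Omega_1(\xi)=\big[(\tfrac{\xi_1}{\sqrt2},\tfrac{\xi_2}{\sqrt2},\tfrac{\xi_3}{2})\big]_\times,\qquad \Omega_2(\xi)=\big[(\tfrac{\xi_4}{\sqrt2},\tfrac{\xi_5}{\sqrt2},-\tfrac{\xi_3}{2})\big]_\times .$$

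It is a local diffeomorphism at $0$. Another choice of $(U,V)$ changes it by an orthogonal map of $\mathbb R^5$. Errors are measured by $d(E)=\min_\pm\|E\pm E_*\|$.

For $x\in\mathbb R^2$ put $\hat x=(x,1)$. For $z=(x,y)\in\mathbb R^4$ and a $3\times3$ matrix $B$ put

$$q_B(z)=\hat x^\top B\hat y,\qquad q=q_{E_*}.$$

A scene point $X$ has exact images $\pi(X)=(x^\circ,y^\circ)$, and $q(\pi(X))=0$. We observe $n$ independent copies $z_i$ of

$$z=\pi(X)+\varepsilon,\qquad \varepsilon=(e,e')\in\mathbb R^2\times\mathbb R^2 .$$

The law $G$ of $X$ has compact support in front of both cameras. Given $X$, the noise has law $\nu_X$. We call the measurable family $(\nu_X)$ the *noise field*. Both $G$ and the noise field are unknown. Throughout we assume:

**(N1)** Each $\nu_X$ is invariant under $O_2\times O_2$.

**(N2)** $\sup_X\int \exp(\kappa|\varepsilon|)\,d\nu_X<\infty$ for some $\kappa>0$.

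Thus, given $X$ and the magnitudes $s=|e|$, $s'=|e'|$, the two errors are independent and uniform on circles. The magnitudes may depend on each other and on $X$ in any way.

For identifiability we describe the scene by a reference probability measure $\lambda$, for instance normalized area on the visible surfaces. It has compact support in front of both cameras, and $G=p\lambda$ for a *feature density* $p$. Two conditions will be used.

**(S1)** Under $\lambda$, the point $x^\circ$ lies on any given line or circle with probability zero.

**(S2)** If $B\in\mathcal E\setminus\{\pm E_*\}$ or $B\in T_{E_*}\mathcal E\setminus\{0\}$, then $q_B\circ\pi$ does not vanish $\lambda$-almost everywhere.

Condition (S2) says that the scene is *non-critical*: exact data determine $\pm E_*$, also to first order. It holds whenever the noise-free $9\times9$ data matrix has rank eight.

Finally, $E_*$ is *in general position* if its upper left $2\times2$ block $A$ is invertible and is not a multiple of an orthogonal matrix. This excludes a proper algebraic subset of $\mathcal E$. It is needed for the optimality statements, but not for consistency.

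## 3. Estimating Equations on the Essential Manifold

### 3.1. Geometry of Isotropic Noise

*3.1.1. Epipolar Distances.* For a unit vector $u=(\bar u,u_3)$ define

$$\tau_u(x)=u_3|x|^2-2\bar u\cdot x .$$

If $u_3\ne0$, this is an affine function of the squared distance from $x$ to the epipole $\bar u/u_3$. If $u_3=0$, it is a coordinate along the parallel epipolar lines.

**Lemma 3.1.** *For each integer $a\ge0$ there is a polynomial $W_a(x,s,u)$, with $W_a(x,0,u)=\tau_u(x)^a$, that has the following property. If $\ell(x)=k\cdot\hat x$ with $k\perp u$, then the mean of $\ell\tau_u^a$ over the circle with center $x$ and radius $s$ equals $\ell(x)W_a(x,s,u)$.*

**Proof:** Put $b=u_3x-\bar u$ and $k=(\bar k,k_3)$. For $|e|=s$,

$$\tau_u(x+e)=\tau_u(x)+u_3s^2+2b\cdot e,\qquad \ell(x+e)=\ell(x)+\bar k\cdot e .$$

Expand the $a$-th power. The mean of $(b\cdot e)^j$ is a polynomial in $b$ and $s$. The mean of $(\bar k\cdot e)(b\cdot e)^j$ is zero for even $j$. For odd $j$ it is a constant times $s^{j+1}|b|^{j-1}\,\bar k\cdot b$. Since $k\perp u$, we have $\bar k\cdot b=u_3\ell(x)$. So every term contains the factor $\ell(x)$. □

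Apply the lemma in each image, conditionally on $(X,s,s')$. For every $E\in\mathcal E$ with epipoles $u,v$ we obtain

$$\mathbb E\big[q_E(z)\,\tau_u(x)^a\tau_v(y)^b\mid X\big]=q_E(\pi(X))\,w_{ab}(X;u,v),\tag{1}$$

where $w_{ab}=\mathbb E[W_a(x^\circ,s,u)W_b(y^\circ,s',v)\mid X]$. This is a polynomial in $(u,v)$ whose coefficients are bounded functions of $X$. The unknown noise multiplies the exact residual by a weight and adds nothing to it.

*3.1.2. Characterization of Unbiased Equations.* Let $\mathcal O\subset\mathbb R^3$ be a nonempty bounded open set whose closure lies in front of both cameras. A locally integrable function $\psi$ on $\mathbb R^4$ is called *unbiased* if

$$\int\psi(\pi(X)+\varepsilon)f(\varepsilon)\,d\varepsilon=0\tag{2}$$

for all $X\in\mathcal O$ and all smooth, compactly supported, $O_2\times O_2$-invariant densities $f$.

**Theorem 3.1.** *Let $u,v$ be the epipoles of $E_*$.*

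*(i) Every integrable function of the form*

$$\psi(z)=q(z)\,g(\tau_u(x),\tau_v(y))\tag{3}$$

*has mean zero, for every $G$ and every noise field satisfying (N1).*

*(ii) If $E_*$ is in general position, every unbiased function has the form (3) almost everywhere.*

*(iii) Let $E_*$ be in general position. Suppose that (2) also holds for the images of these densities under $(e,e')\mapsto(Le,L'e')$, for all linear maps $L,L'$ near the identity. Then $\psi$ is a constant multiple of $q$.*

**Proof:** (i) A plane through $X$ and the baseline projects to lines $l\ni x^\circ$ and $l'\ni y^\circ$, and $q$ vanishes on $l\times l'$. The reflections in $l$ and in $l'$ preserve $\tau_u$, $\tau_v$ and the law of $z$ given $X$. Since $q$ is affine in each variable, its average over the four reflected copies of $z$ is its value at the orthogonal projection of $z$ onto $l\times l'$. That value is zero.

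(ii) Since $A$ is invertible, both epipoles are finite. Take them as origins, so that $q=x^\top Ay$, and identify each image plane with $\mathbb C$. The set $\pi(\mathcal O)$ contains an open piece of $\{q=0\}$. This piece contains the points $(\rho e^{i\alpha},\rho'e^{i\beta(\alpha)})$, where $\alpha,\rho,\rho'$ range over open intervals.

The direction $e^{i\beta}$ is orthogonal to $A^\top e^{i\alpha}$. Hence it is a real multiple of $ae^{i\alpha}+be^{-i\alpha}$ for fixed $a,b\in\mathbb C$. General position means that $|a|\ne|b|$ and $ab\ne0$. With $\zeta=e^{2i\alpha}$ we get

$$e^{2i\beta}=M(\zeta):=\frac{a\zeta+b}{\bar b\zeta+\bar a}.$$

Fix $\alpha$, and let $x_\parallel,y_\parallel$ be the coordinates along $e^{i\alpha},e^{i\beta}$. By (2),

$$\int\psi(x,y)\,f_1(|x-\rho e^{i\alpha}|^2)\,f_2(|y-\rho'e^{i\beta}|^2)\,dx\,dy=0$$

for all $f_1,f_2\in C_c^\infty(\mathbb R)$ and all admissible $\rho,\rho'$. Differentiate in $\rho$. On $[0,\infty)$ every test function agrees with the derivative of a test function, so $x_\parallel\psi$ has the same property. The same holds for $y_\parallel\psi$, and by induction for $\psi$ times any polynomial in $x_\parallel,y_\parallel$. By the Weierstrass theorem, $\psi$ is orthogonal to every compactly supported continuous function that is even under both reflections.

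Take the function $h(|x|,|y|)\cos k(\arg x-\alpha)\cos l(\arg y-\beta)$, with $h\in C_c((0,\infty)^2)$ and integers $k,l\ge0$. Writing $c_{k,l}=\int\psi\, h\,e^{-ik\arg x-il\arg y}$, we obtain

$$\sum_{\epsilon,\epsilon'=\pm1}c_{\epsilon k,\epsilon' l}\,e^{i\epsilon k\alpha}e^{i\epsilon' l\beta(\alpha)}=0\tag{4}$$

on an interval of $\alpha$. If $k=0$ or $l=0$, the coefficients in (4) vanish, because $\beta$ is not constant. For $k,l\ge1$, equation (4) reads

$$M(\zeta)^l\,(c_{k,l}\zeta^k+c_{-k,l})+c_{k,-l}\zeta^k+c_{-k,-l}=0 .$$

If these coefficients are not all zero, then $M(\zeta)^l=N(\zeta^k)$ for a Möbius transformation $N$. Comparing degrees gives $k=l$. For $l\ge2$ the left side has a multiple zero at $-b/a\notin\{0,\infty\}$, where the right side is locally injective. Hence $k=l=1$.

In that case $N=M$ fixes the four coefficients up to a common factor. By (i), those of $q$ are a nonzero solution. Since $h$ is arbitrary, $\psi$ is a multiple of $q$ on almost every torus $|x|=r$, $|y|=r'$. This is (3).

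(iii) The proof of (ii) uses only the stated properties of $A$, which survive small linear changes of the coordinates. So $\psi/q$ is invariant, up to null sets and in each variable, under $L\,SO_2\,L^{-1}$ for all $L$ near the identity. These groups generate $SL_2(\mathbb R)$, which is transitive on $\mathbb R^2\setminus\{0\}$. Hence $\psi/q$ is constant almost everywhere. □

Part (iii) shows that isotropy is needed. If slightly elliptical noise of unknown shape is allowed, one equation remains for five unknowns.

### 3.2. Cost Function

*3.2.1. Cost Function on the Essential Manifold.* For $a+b\le K$ put

$$\psi_{ab}(z;E)=e^{-(a+b)^2}q_E(z)\,\tau_u(x)^a\tau_v(y)^b ,$$

and let $\psi$ be the vector of these functions. Define

$$m(E)=\frac1n\sum_{i=1}^n\psi(z_i;E),\qquad \bar m_K(E)=\mathbb E\,\psi(z;E),\qquad f_K(E)=\tfrac12|m(E)|^2 .\tag{5}$$

The choice of $(U,V)$ affects only the signs of the components, so $f_K$ is a smooth function on $\mathcal E$. The residuals are averaged before they are squared, so $f_K$ couples pairs of correspondences. It depends on the data only through the sample moments of order at most $2K+2$.

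By (1), $\bar m_K(\pm E_*)=0$. We say that the motion is *identified at order $K$* if, for some $c>0$,

$$|\bar m_K(E)|\ge c\,d(E)\qquad\text{for all }E\in\mathcal E.\tag{6}$$

This property passes to all higher orders.

*3.2.2. Identifiability.* The weights $w_{ab}$ contain arbitrary functions of $X$, namely the moments of the noise. We must rule out that these make all the equations depend on a few. The tool is the following lemma, which is proved in the Appendix.

**Lemma 3.2.** *Let $0<j_1<j_2<\cdots$ satisfy $j_m\to\infty$ and $j_{m+1}/j_m\to1$. Let $\mathcal F$ be a finite-dimensional space of real analytic functions on $\mathbb R$. Then there are only countably many $\rho>0$ for which a nonzero element of $\mathcal F$ vanishes at all the points $j_m/\rho$.*

**Lemma 3.3.** *Assume (N1), (N2) and (S1). For every unit vector $u$ and every set $\Sigma$ with $\lambda(\Sigma)>0$, the functions $w_{a0}(\cdot\,;u)$, $a\ge0$, span an infinite-dimensional subspace of $L^1(\Sigma,\lambda)$.*

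**Proof:** Suppose not. After removing a null set, the countably many linear relations among these functions hold at every point. Then the sequences $(w_{a0}(X;u))_{a\ge0}$, $X\in\Sigma$, span a finite-dimensional space.

Let $J_0,J_1$ be the Bessel functions. If $u_3\neq0$, put $r(x)=|x-\bar u/u_3|$ and $h_k=J_1(kr)/r$. If $u_3=0$, put $r(x)=\bar u\cdot x$ and $h_k=\sin kr$. In both cases the Taylor coefficients of $h_k$ with respect to $k$ are polynomials in $\tau_u$.

For $\ell$ as in Lemma 3.1, the product $\ell h_k$ solves the Helmholtz equation $(\Delta+k^2)(\ell h_k)=0$. Its mean over a circle of radius $s$ is therefore $J_0(ks)$ times its value at the center. By (S1) we may assume that $r(x^\circ)\neq0$ on $\Sigma$, and then $\ell$ can be chosen with $\ell(x^\circ)\ne0$. Comparison with Lemma 3.1 shows that the Taylor coefficients of

$$F_X(k)=\mathbb E[J_0(ks)\mid X]\;h_k(x^\circ)$$

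are fixed linear combinations of the numbers $w_{a0}(X;u)$.

By (N2), the first factor is analytic in a strip around $\mathbb R$, and it equals $1$ at $k=0$. So the $F_X$, $X\in\Sigma$, are nonzero elements of one finite-dimensional space of analytic functions. Each $F_X$ vanishes at all points $j_m/|r(x^\circ)|$, where the $j_m$ are the positive zeros of $J_1$ or of the sine. By Lemma 3.2, $|r(x^\circ)|$ takes only countably many values on $\Sigma$. This contradicts (S1). □

**Theorem 3.2.** *Fix any motion, any noise field satisfying (N1) and (N2), and any scene $\lambda$ satisfying (S1) and (S2). There is an integer $K_0$ such that the motion is identified at order $K_0$ for an open dense set of probability densities $p\in L^1(\lambda)$.*

*Moreover, there is an integer $D$ with the following property. For every $p_0\in L^1(\lambda)$, inequality (6) holds at order $K_0$ for the measure $(p_0+h)\lambda$, for Lebesgue-almost every polynomial $h(X)$ of degree at most $D$.*

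Here $\bar m_K$ is extended linearly to signed measures.

**Proof:** For $E\ne\pm E_*$ let $E^\perp$ be the component of $E$ orthogonal to $E_*$. Then $q_E\circ\pi=q_{E^\perp}\circ\pi$, and

$$d(E)/\sqrt2\le\|E^\perp\|\le d(E).$$

Let $\mathcal Z$ be the closure of the set of pairs $(E^\perp/\|E^\perp\|,u)$, where $u$ is a unit left null vector of $E$. It is a compact semialgebraic set of dimension at most five. The pairs $(B,u)$ added by the closure have $B\in T_{E_*}\mathcal E$. By (S2), $q_B\circ\pi$ is therefore nonzero on a set of positive measure for every $(B,u)\in\mathcal Z$. Put

$$\Phi(B,u;p)=\Big(\int q_B(\pi(X))\,w_{a0}(X;u)\,p(X)\,d\lambda\Big)_{0\le a\le K_0}.$$

By (1) and compactness, (6) holds as soon as $\Phi(\cdot\,;p)$ has no zero on $\mathcal Z$.

Fix $(B,u)\in\mathcal Z$. By Lemma 3.3, six of the functions $(q_B\circ\pi)\,w_{a0}$ are linearly independent in $L^1(\lambda)$. An integrable function that is orthogonal to all polynomials vanishes, since $\lambda$ has compact support. So for large $K_0$ and $D$, the linear map $h\mapsto\Phi(B,u;h)$ has rank at least six on the polynomials of degree at most $D$. This condition is open in $(B,u)$. By compactness, one pair $(K_0,D)$ serves for all of $\mathcal Z$.

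Let $N$ be the dimension of this polynomial space. The semialgebraic set

$$\{(B,u,h)\mid (B,u)\in\mathcal Z,\ \Phi(B,u;p_0+h)=0\}$$

has dimension at most $5+(N-6)<N$. Its projection to the $h$-space is a null set, which proves the second assertion.

To approximate a probability density $p$, take $p_0=p+\delta$ and a good $h$ with $|h|<\delta$ on the support of $\lambda$, and normalize. For openness, note that by (1), replacing $p$ by $p'$ changes $\bar m_{K_0}(E)$ by at most $C\|p-p'\|_1\,d(E)$. □

Some densities must be excluded. Let $R=I$ and $t=e_3$, and let $G$ and the noise field be invariant under the half-turn about the optical axis. For the tangent vector $B=[e_1]_\times$, the function $q_B=y_2-x_2$ is odd under this half-turn, while the weights $w_{ab}$ at the true epipoles are even. So the derivative of $\bar m_K$ in the direction $B$ vanishes for every $K$.

## 4. The Algorithm

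Given $(U,V)$, let $\hat\Lambda$ be the Jacobian of $m\circ\mu_{(U,V)}$ at $0$. The epipoles are differentiated along with $E$. An *update by $\xi$* replaces $(U,V)$ by $(Ue^{\Omega_1(\xi)},Ve^{\Omega_2(\xi)})$. Choose deterministic orders $K=K_n$ and mesh sizes $\eta_n\to0$.

**Step 0.** (Compression) Compute the sample moments of $z$ of order at most $4K+4$.

**Step 1.** (Initialization) Choose a point of smallest cost $f_K$ in an $\eta_n$-net of $\mathcal E$.

**Step 2.** (Gauss-Newton) Repeat $\lceil\log_2\log_2n\rceil$ times: update by $\xi=-(\hat\Lambda^\top\hat\Lambda)^{-1}\hat\Lambda^\top m$. Call the result $\tilde E$.

**Step 3.** (Weighted step) At $\tilde E$ form

$$\hat C=\frac1n\sum_i\psi(z_i;\tilde E)\psi(z_i;\tilde E)^\top,\qquad \hat Y=\hat\Lambda^\top(\hat C+n^{-1/5}I)^{-1}.$$

Update by $\xi=-(\hat Y\hat\Lambda)^{-1}\hat Ym$. Call the result $\hat E$.

Singular matrices are pseudo-inverted. Only Step 0 reads the correspondences, and it needs $O(nK^4)$ operations. The updates do not depend on the choice of $(U,V)$, and they commute with $E\mapsto-E$. In the proofs we therefore choose signs and representatives near a fixed representative $(U_*,V_*)$ of $E_*$.

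### 4.1. Convergence

**Lemma 4.1.** *There is a function $H(z)$, independent of $K$ and with all moments finite, that bounds the Euclidean norms of $\psi$ and of its first two derivatives on $SO_3\times SO_3$.*

**Proof:** For $a+b=j$, the component $\psi_{ab}$ and its first two derivatives are at most $e^{-j^2}(C+C|z|)^{2j+2}$. By (N2), the $L^r$ norm of this bound is at most $e^{-j^2}(C_r(j+1))^{2j+2}$. These numbers are summable over all $(a,b)$. □

**Theorem 4.1.** *Assume (N1) and (N2). Let the motion be identified at order $K_0$, and let $K_n\ge K_0$ for large $n$. Then*

$$d(\tilde E)=O_P(n^{-1/2}).$$

Thus $K$ may be fixed. If instead $K_n\to\infty$, however slowly, then $K_0$ need not be known.

**Proof:** By Lemma 4.1 and a variance computation, $m$ and $\hat\Lambda$ differ from their means by $O_P(n^{-1/2})$ at each fixed point, uniformly in $K$. In particular,

$$\epsilon_n:=|m(E_*)|=O_P(n^{-1/2}).$$

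With probability tending to one, the first two derivatives of $m$ are bounded by a constant. By compactness, $\sup_E|m-\bar m_K|\to0$ in probability.

The point $E_1$ chosen in Step 1 satisfies $|m(E_1)|\le\epsilon_n+C\eta_n$. Hence $d(E_1)\to0$ in probability, by (6). Also by (6), the Jacobian of $\bar m_{K_0}$ at $E_*$ is injective. With probability tending to one, the smallest singular value of $\hat\Lambda$ is thus bounded below on a fixed neighborhood of $E_*$.

At an iterate $E_j$ in this neighborhood put $d_j=d(E_j)$, and write $E_*=\mu_{(U,V)}(\xi_*)$ with $|\xi_*|\le Cd_j$. Taylor's formula gives

$$m(E_j)=m(E_*)-\hat\Lambda\xi_*+O(d_j^2).\tag{7}$$

The update is therefore $\xi=\xi_*+O(\epsilon_n+d_j^2)$, so that $d_{j+1}\le C\max(d_j^2,\epsilon_n)$. Take $C$ so large that the ball of radius $1/C$ lies in the neighborhood. On the event $Cd_1\le\frac12$, $C^2\epsilon_n\le1$, induction gives

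$$d_{j+1}\le\max\big(C\epsilon_n,\;C^{-1}2^{-2^j}\big).$$

After the last iteration, $2^{-2^j}\le1/n$. □

### 4.2. Efficiency

We add a regularity condition on the true noise.

**(N3)** Each $\nu_X$ has a density $f_X$ with $\sup_X\|\nabla\sqrt{f_X}\|_{L^2}<\infty$. On each compact set, $f_X$ is bounded below by a positive constant independent of $X$.

Gaussian noise whose variances depend arbitrarily on $X$, between two positive constants, is an example.

The map $(R,t)\mapsto[t]_\times R$ is a covering. So the matrices $E(\xi)=\mu_{(U_*,V_*)}(\xi)$ determine a smooth family of poses, with projections $\pi_\xi$. Let $P_\xi$ be the law of $\pi_\xi(X)+\varepsilon$, and put $P=P_0$.

By (N3) and dominated convergence, the joint law of $(X,z)$ is differentiable in quadratic mean at $\xi=0$. This property passes to the marginal $P_\xi$ (van der Vaart, 1998, Section 25.5). Let $S\in L^2(P)^5$ be its score.

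Let $\mathcal G$ be the closed span of all the $\psi_{ab}(\cdot\,;E_*)$ in $L^2(P)$. Let $S_*$ be the componentwise orthogonal projection of $S$ onto $\mathcal G$, and put

$$\mathcal I=\mathbb E\,S_*S_*^\top .$$

**Lemma 4.2.** *Under (N1)–(N3), the Jacobian $\Lambda$ of $\bar m_K$ at $E_*$ equals $-\mathbb E\,\psi S^\top$. If the motion is identified at some order, then $\mathcal I$ is invertible.*

**Proof:** The second moments of $\psi(\cdot\,;E_*)$ under $P_\xi$ are locally bounded. So its mean under $P_\xi$ has derivative $\mathbb E\,\psi S^\top$ at $0$. Now compute this mean by (1), using

$$q(\pi_\xi X)=-q_{E(\xi)-E_*}(\pi_\xi X).$$

The derivative is $-\Lambda$, again by (1). Finally, $c^\top S_*=0$ implies $\Lambda c=0$ at every order, and hence $c=0$. □

**Theorem 4.2.** *Assume (N1)–(N3). Let the motion be identified at some order, and let $K_n\to\infty$. Let $\hat\xi$ be the coordinate of $\pm\hat E$ in the chart $E(\xi)$.*

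*(i) The estimate is asymptotically normal:*

$$\sqrt n\,\hat\xi=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^nS_*(z_i)+o_P(1)\ \Longrightarrow\ N(0,\mathcal I^{-1}).$$

*(ii) Let $E_*$ be in general position and let $\operatorname{supp}G\subset\mathcal O$. Then $\hat\xi$ is regular and efficient in the model where the law of $X$ on $\mathcal O$ and the noise field, subject to (N1) and (N2), are unknown. That is, the limit law of any regular estimator is a convolution of $N(0,\mathcal I^{-1})$ with another law. For subconvex losses, no estimator has a local asymptotic minimax risk below that of $N(0,\mathcal I^{-1})$.*

**Proof:** (i) At $E_*$ put $C_K=\mathbb E\,\psi\psi^\top$ and $Y=\Lambda^\top(C_K+n^{-1/5}I)^{-1}$. By Lemma 4.2, the $j$-th row of $-Y$ minimizes

$$\|S_j-a^\top\psi\|^2_{L^2(P)}+n^{-1/5}|a|^2$$

over $a$. Comparison with a fixed finitely supported $a$ shows that the limit superior of the minimum is at most $\operatorname{dist}(S_j,\mathcal G)^2$. By Pythagoras' theorem,

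$$-Y\psi\to S_*\ \text{ in }L^2(P),\qquad\text{and hence}\qquad Y\Lambda\to\mathcal I.\tag{8}$$

By Lemma 4.1 and Theorem 4.1, both $\hat\Lambda-\Lambda$ and $\hat C-C_K$ are $O_P(n^{-1/2})$ in operator norm. The two regularized inverses have norm at most $n^{1/5}$. The resolvent identity gives

$$\hat Y-Y=O_P(n^{-1/10}),\qquad \hat Y=O_P(n^{1/5}),\qquad \hat Y\hat\Lambda=\mathcal I+o_P(1).$$

Insert (7), taken at $\tilde E$, into Step 3. This yields

$$\xi-\xi_*=-(\hat Y\hat\Lambda)^{-1}\hat Ym(E_*)+O_P(n^{-4/5}).$$

By (8) and a variance computation,

$$-\hat Ym(E_*)=\frac1n\sum_iS_*(z_i)+o_P(n^{-1/2}).$$

The transition to the chart at $E_*$ sends $\xi_*$ to $0$ and has derivative $I+o_P(1)$. This proves (i).

(ii) We use the convolution and minimax theorems in the following form (van der Vaart, 1998, Theorems 25.20 and 25.21, and Lemma 25.23). Suppose that the scores of a family of one-sided paths through $P$ form a convex cone. Suppose that along each path the derivative of the parameter is the inner product of the score with a fixed function $\phi$, whose components lie in the closed span of the cone. Then both lower bounds hold with covariance $\mathbb E\,\phi\phi^\top$, and an asymptotically linear estimator with influence function $\phi$ is regular and efficient.

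Let $Q_\xi$ be a finite mixture of laws of $\pi_\xi(X')+\varepsilon'$, with $X'\in\mathcal O$ and with noise densities as in (2). For $\xi\in\mathbb R^5$, $a\ge0$ and small $\theta\ge0$ consider the path

$$\theta\mapsto(1-\theta a)P_{\theta\xi}+\theta a\,Q_{\theta\xi}.$$

It stays in the model, and its motion parameter is $\theta\xi$. The densities of $Q_{\theta\xi}$ are bounded, continuous in $\theta$ and supported in a fixed compact set. On that set the densities of $P_{\theta\xi}$ are bounded below, by (N3). By dominated convergence, the path is differentiable in quadratic mean with score

$$\xi^\top S+a\,(dQ_0/dP-1).$$

These scores form a convex cone.

Let $\mathcal N$ be the closed span of the functions $dQ_0/dP-1$. We claim that $\mathcal G$ is the orthogonal complement of $\mathcal N$ among the functions of mean zero. Theorem 3.1(i) gives one inclusion.

Conversely, a function of mean zero that is orthogonal to $\mathcal N$ is locally integrable, by (N3), and unbiased. By Theorem 3.1(ii) it equals $q\,g(r,r')$, where $r,r'$ are the distances to the epipoles. Here $g$ is square integrable for the image of the measure $q^2P$ under $(r,r')$. Extend this image measure and $g$ evenly in both variables. The extended measure has an exponential moment, so polynomials are dense in its $L^2$ space. Averaging over signs approximates $g$ by polynomials in $r^2,r'^2$, that is, in $\tau_u,\tau_v$. This proves the claim.

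The components of $S-S_*$ therefore lie in $\mathcal N$. So $\phi=\mathcal I^{-1}S_*$ lies in the closed span of the cone, and its inner product with the score above is $\xi$. Together with (i), this proves (ii). □

If slightly elliptical noise is admitted to the model, Theorem 3.1(iii) replaces $\mathcal G$ by the line $\mathbb Rq$. The efficient information then has rank at most one.

## 5. Accuracy for Small Noise

We compare $\mathcal I$ with what could be achieved if the variance at every point were known. Let $\dot q(X)\in\mathbb R^5$ be the gradient of $\xi\mapsto q_{E(\xi)}(\pi(X))$ at $0$, and put

$$\omega(X)=\mathbb E\big[(\nabla q(\pi(X))\cdot\varepsilon)^2\mid X\big],\qquad \mathcal I_0=\int\frac{\dot q\,\dot q^\top}{\omega}\,dG .$$

For Gaussian noise $\sigma\varepsilon$ with known variances, $\sigma^2\mathcal I_0^{-1}/n$ is the Cramér-Rao type bound of Kanatani (1996).

**Proposition 5.1.** *Assume (N1)–(N3). Suppose that $\operatorname{supp}G$ misses the baseline, and that $X\mapsto(\tau_u(x^\circ),\tau_v(y^\circ))$, taken at the true epipoles, is injective on $\operatorname{supp}G$. Let $\mathcal I_\sigma$ be the information for the noise $\sigma\varepsilon$. Then, for every $c\in\mathbb R^5$,*

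$$\liminf_{\sigma\to0}\sigma^2c^\top\mathcal I_\sigma c\ge c^\top\mathcal I_0c .$$

**Proof:** Let $\varphi=q\,g(\tau_u,\tau_v)$ with $g$ a polynomial. The Cauchy-Schwarz inequality gives $c^\top\mathcal I_\sigma c\ge(\mathbb E\,\varphi\,c^\top S)^2/\mathbb E\,\varphi^2$. As $\sigma\to0$, Lemma 4.2, equation (1) and a Taylor expansion give

$$\mathbb E\,\varphi S\to-\int g\,\dot q\,dG,\qquad \sigma^{-2}\,\mathbb E\,\varphi^2\to\int g^2\omega\,dG .$$

The function $\omega$ is bounded above by (N2). It is bounded below by (N3), because $\nabla q\ne0$ off the baseline. By injectivity and the Stone-Weierstrass theorem, $g$ can approximate $c^\top\dot q/\omega$ in $L^2(G)$. □

The injectivity holds, for example, on a small surface patch transversal to the curves along which both epipolar distances are constant. For such scenes, not knowing the noise field costs nothing to leading order, compared with this bound.

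## 6. Conclusions

The motion between two views can be estimated at the parametric rate without knowing how accurate any feature is. For isotropic noise with uniformly exponential tails, the contributions are as follows.

- The distances to the epipoles are exact instruments. For motions in general position they generate all unbiased equations.
- For every noise field, they identify the motion on every scene satisfying (S1) and (S2), for an open dense set of feature densities.
- Whenever the motion is identified, a Gauss-Newton method on compressed data is $\sqrt n$-consistent. Under (N3), in general position and with $K_n\to\infty$, one more step makes it efficient.

The results are asymptotic, and no numerical experiments are reported. The order $K_0$ comes from a compactness argument and is not explicit. False matches are covered only when they satisfy (N1) and (N2).

## Appendix

### A.1. Comparison with the Usual Cost Functions

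*A.1.1. Sums of Pointwise Errors.* Consider a cost

$$\sum_{i=1}^n w(z_i,E)\,q_E(z_i)^2,\tag{9}$$

where $w$ is smooth and positive near $\pi(\operatorname{supp}G)\times\{E_*\}$. If the scene misses the baseline, this covers the algebraic error, the Sampson error, the symmetric epipolar distance and the reprojection error (Hartley and Zisserman, 2003). The adaptive scheme of Helmke et al. (2007) freezes $w$ in each iteration, so its fixed points solve $\sum_iw\,q_E\,\partial_Eq_E=0$.

**Theorem A.1.** *Let $G$ be any scene law not supported on the baseline, and let $w$ be as above. For every small $\delta>0$ there is an isotropic noise field with $|\varepsilon|\le\delta$, and a neighborhood of $E_*$, such that with probability tending to one this neighborhood contains no critical point of (9). The same statement holds for the fixed points of the adaptive scheme.*

**Proof:** In both cases the equation at $E_*$ in a tangent direction $B$ is $\sum_i\varphi(z_i)=0$, where

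$$\varphi=qg,\qquad g=2wq_B+\gamma q,$$

and $\gamma$ is smooth. Choose $X_0\in\operatorname{supp}G$ off the baseline, with images $z_0=(x_0,y_0)$ and depth $Z$ in the first camera. Both $\nabla_xq$ and $\nabla_yq$ are nonzero at $z_0$. At that point,

$$\Delta_x\varphi=2\nabla_xq\cdot\nabla_xg,\qquad \Delta_y\varphi=2\nabla_yq\cdot\nabla_yg .$$

If both vanished, then $\partial_Tg(z_0)=0$ for the direction

$$T=\big(\nabla_xq/|\nabla_xq|^2,\ -\nabla_yq/|\nabla_yq|^2\big),$$

which satisfies $\partial_Tq=0$.

Take $B=[\hat x_0]_\times R-(\hat x_0\cdot t)E_*$, which is tangent to $\mathcal E$ at $E_*$. The function $\hat x\cdot(\hat x_0\times R\hat y)$ vanishes for $x=x_0$, and $t\times R\hat y_0=Z\,\hat x_0\times R\hat y_0$. Hence $q_B(z_0)=0$ and $\partial_Tq_B(z_0)=1/Z$. This gives $\partial_Tg(z_0)=2w/Z\ne0$.

So one of the two Laplacians is nonzero at $z_0$, say $\Delta_x\varphi$. It keeps its sign on the image of a ball $\mathcal B$ around $X_0$. For $X\in\mathcal B$ let $e$ be uniform on the circle of radius $\delta$, and let all other errors vanish. Then

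$$\mathbb E\,\varphi=\frac{\delta^2}4\int_{\mathcal B}\Delta_x\varphi(\pi(X))\,dG+O(\delta^4)\ne0 .$$

Continuity in $E$ and the uniform law of large numbers complete the proof. □

*A.1.2. The $9\times9$ Data Matrix.* The matrix used by Helmke et al. (2007) converges to

$$\mathcal M_\infty=\mathbb E\,(\hat y\hat y^\top\otimes\hat x\hat x^\top).$$

The next result shows that no fixed continuous function of that matrix is consistent for all isotropic noise fields.

**Theorem A.2.** *Let $E_*$ be in general position and let $\delta>0$. There is a four-dimensional submanifold of $\mathcal E$ through $E_*$ whose points all produce the same matrix $\mathcal M_\infty$, for suitable absolutely continuous scene laws on $\mathcal O$ and isotropic noise with $s,s'<\delta$.*

**Proof:** The matrix $\mathcal M_\infty$ encodes a linear functional on the 36-dimensional space of polynomials of degree at most two in each of $x$ and $y$. For $X\in\mathcal O$ and $s,s'<\delta$, consider the functional that averages over the two circles with centers $\pi(X)$ and radii $s,s'$.

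Let a polynomial be annihilated by all these functionals. Its circular means are polynomial in $s,s'$, so it is unbiased. It vanishes on an open piece of $\{q=0\}$, so it equals $qg$ with $g$ affine in each variable. By Theorem 3.1(ii), $g$ is invariant under rotations about the epipoles, and hence constant. The functionals therefore span the 35-dimensional annihilator of $q$.

Choose a basis among them with distinct points $X_j$, and spread each $X_j$ uniformly over a small ball, the balls being disjoint. The resulting functionals $L_1,\dots,L_{35}$ still form a basis. Choose a convex combination $L$ of them, with positive coefficients, such that $L(q_B)\ne0$ for some tangent vector $B$. Then $\{E\mid L(q_E)=0\}$ is a four-dimensional submanifold near $E_*$.

For $E$ near $E_*$, the same balls and radii give a basis $L_j(E)$ of the annihilator of $q_E$, which depends continuously on $E$. If $L(q_E)=0$, then $L=\sum_jp_jL_j(E)$, and the $p_j$ are positive by continuity. Evaluating at the constant polynomial gives $\sum_jp_j=1$. This mixture is the required scene law. □

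### A.2. Proof of Lemma 3.2

Let $F=(F_1,\dots,F_N)$ be a basis of $\mathcal F$, and put

$$\mathcal S(\rho)=\operatorname{span}\{F(j_m/\rho)\mid m\ge1\}\subset\mathbb R^N .$$

The values of $\rho$ in question are those with $\mathcal S(\rho)\ne\mathbb R^N$. They are the common zeros of a family of analytic determinants. If there are uncountably many, then $\mathcal S(\rho)$ is a proper subspace for every $\rho>0$.

Assume this. Choose an open interval on which $\dim\mathcal S(\rho)$ is maximal and a fixed set of indices $m$ gives a basis. On this interval $\mathcal S(\rho)$ depends continuously on $\rho$. Let $\mathcal S_*$ be the intersection of all these subspaces. It is already the intersection of finitely many of them, say $\mathcal S(\rho_1),\dots,\mathcal S(\rho_l)$.

If each $\rho_i'$ is close to $\rho_i$, then $\bigcap_i\mathcal S(\rho_i')$ contains $\mathcal S_*$ and, by upper semicontinuity, has no larger dimension. So it equals $\mathcal S_*$.

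Since $j_m\to\infty$ and $j_{m+1}/j_m\to1$, for every large $k$ there are indices $m_i$ such that $\rho_i'=j_{m_i}/k$ is close to $\rho_i$. Then $F(k)\in\bigcap_i\mathcal S(\rho_i')=\mathcal S_*$. As $\mathcal S_*$ is proper, a nontrivial linear combination of $F_1,\dots,F_N$ vanishes on a half-line. By analyticity it vanishes identically, a contradiction. □
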